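# The Surprisal–Rényi Order Is a Prediction Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Surprisal–Rényi Free Energy (SRFE) connects the reverse Kullback–Leibler (KL) divergence at $\tau=0$ to the forward KL divergence at $\tau=1$. We determine how the statistical difficulty of learning changes along this path. A learner outputs a joint distribution for $m$ future samples and is scored by SRFE. We prove a *horizon law*: up to a constant, the optimal risk is $1/\tau$ times the optimal forward-KL risk for $\tau m$ future samples. For Gaussian targets the ratio lies between $1$ and $e/(e-1)<1.582$, in every dimension, for every parameter set and for every kind of training data. The lower constant is optimal, and the upper constant cannot be reduced below $1.541$. With other constants, the law holds for every model whose KL divergences are controlled by Hellinger distances. It rests on a reduction of SRFE prediction to a single-letter rate–distortion problem, which holds for arbitrary models and has a sharp constant. We also prove a description-length oracle inequality with optimal constant. It shows that the minimax risk for $k$-sparse means in $\mathbb R^d$, given $n$ training samples, is asymptotically $\frac{m}{n+\tau m}\,k\log(d/k)$. These results place the transition from mode-seeking to mass-covering prediction at $\tau\approx n/m$.

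## 1 Introduction

A generative model is fitted to $n$ observations and then used to produce many more. If it produces $m$ samples, the object to be judged is their joint law $\hat Q$, which should be close to the law $P_\theta^{\otimes m}$ of $m$ true samples. The data leave $\theta$ uncertain, so the learner must decide how much of this uncertainty $\hat Q$ should express.

Under the forward KL divergence, the learner should express all of it. The Bayes rule is the posterior mixture (Aitchison, 1975), which covers every plausible $\theta$. For Gaussian targets, its risk per sample is an average of the estimation errors at all sample sizes between $n$ and $n+m$ (George et al., 2006; Brown et al., 2008).

Under the reverse KL divergence, the learner should commit. For Gaussian targets the best rule is a plug-in $P_{\hat\theta}^{\otimes m}$, and its risk per sample is determined by the estimation error at sample size $n$.

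Matsumoto et al. (2026) study SRFE, a normalized Rényi divergence that joins these two criteria. They show that every order $\tau$ induces the same Fisher–Rao metric, and they leave open how the choice of $\tau$ should depend on the dataset. Since local geometry does not distinguish the orders, a basic question remains: what does $\tau$ change statistically? Writing $\mathcal R(\tau,m)$ for the minimax SRFE risk, our answer is

$$
\mathcal R(\tau,m)\;\approx\;\frac1\tau\,\mathcal R(1,\tau m).
$$

Scoring $m$ samples at order $\tau$ is as hard as scoring $1/\tau$ separate blocks of $\tau m$ samples by forward KL.

**Contributions**

1. We reduce SRFE prediction in an arbitrary model to a single-letter rate–distortion problem. The reduction loses at most a factor $e/(e-1)$, which is the best constant valid for all $\tau$ and $m$ (Section 3.1).
2. We prove the horizon law for all models in which KL divergence is bounded by a multiple of squared Hellinger distance (Section 3.2).
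3. For Gaussian targets, we prove the law with constants $1$ and $e/(e-1)$. We deduce that the minimax risk is nonincreasing along the whole path from reverse to forward KL (Section 3.3).
4. We show that mixing a plug-in and a posterior mixture in the proportion $n:\tau m$ gives an oracle inequality with the optimal price per nat of description length (Section 3.4).
5. We obtain exact minimax constants for sparse and unrestricted means, and minimax rates for nonparametric classes, at every order (Section 4).

**Outline** Section 2 defines the prediction problem. Section 3 states the main results, Section 4 applies them, and Section 5 discusses their limits. Appendix B reviews earlier work and credits the ideas we borrow. All proofs are in Appendix C.

## 2 Background

**Notation** All spaces are standard Borel and logarithms are natural. We write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $c_*=e/(e-1)$. The symbol $dQ/dP$ denotes the density of the part of $Q$ that is absolutely continuous with respect to $P$.

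**Definition 2.1 (Rényi divergence and SRFE).** For $\tau\in(0,1)$,
$$
D_\tau(P\|Q)=-\frac1{1-\tau}\log\int p^\tau q^{1-\tau},
\qquad
D^\tau_{\rm SRFE}(P\|Q)=\frac1\tau D_\tau(P\|Q).
$$
At the endpoints, $D_1=D^1_{\rm SRFE}=\mathrm{KL}(P\|Q)$ and $D^0_{\rm SRFE}=\mathrm{KL}(Q\|P)$.

**Standard facts** For $\tau\in(0,1]$, the divergence $D_\tau$ is additive on products, nondecreasing in $\tau$, convex in $Q$, and satisfies data processing (van Erven & Harremoës, 2014). It has the Gibbs representation
$$
D_\tau(P\|Q)=\inf_R\Big\{\mathrm{KL}(R\|Q)+\frac{\tau}{1-\tau}\mathrm{KL}(R\|P)\Big\}.\tag{1}
$$
This is their Theorem 30 and is the variational form of SRFE in Matsumoto et al. (2026). At $\tau=1$ we read (1) with $R=P$ and the second term equal to zero.

We also use the Donsker–Varadhan formula for $f\ge0$,
$$
-\log\int e^{-f}d\nu=\inf_\rho\Big\{\mathrm{KL}(\rho\|\nu)+\int f\,d\rho\Big\}.\tag{2}
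$$

Finally, $e^{-D_\tau(P\|Q)}=\|dQ/dP\|_{L^{1-\tau}(P)}$, where exponent $0$ means the geometric mean. The reverse Minkowski inequality therefore gives
$$
D_\tau\Big(P\,\Big\|\int Q_u\,\nu(du)\Big)\le-\log\int e^{-D_\tau(P\|Q_u)}\,\nu(du).\tag{3}
$$

**Definition 2.2 (Prediction risk).** Let $\{P_\theta:\theta\in\Theta\}$ be distributions on $\mathcal Y$. The learner observes training data $X$, whose law may depend on $\theta$ in any way. It outputs a distribution $\hat Q_X$ on $\mathcal Y^m$. The risk and minimax risk are
$$
R_{\tau,m}(\theta,\hat Q)=\mathbb E_\theta\,D^\tau_{\rm SRFE}\big(P_\theta^{\otimes m}\|\hat Q_X\big),
\qquad
\mathcal R(\tau,m)=\inf_{\hat Q}\sup_{\theta\in\Theta}R_{\tau,m}(\theta,\hat Q).
$$

A predictor may use auxiliary randomness, since averaging it out can only reduce the loss.

**Gaussian targets** In the Gaussian model, $P_\theta=\mathcal N(\theta,I)$ and $\Theta\subseteq\mathbb R^d$. The sample mean is sufficient, so predicting $P_\theta^{\otimes m}$ is equivalent to predicting $\mathcal N(\theta,I/m)$. We use this form, which makes sense for every real $m>0$. A plug-in $\mathcal N(y,I/m)$ has SRFE loss $\frac m2|y-\theta|^2$ at every order.

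**Motivation for going beyond Cressie–Read losses** Prediction between the KL endpoints has mainly been studied under the Cressie–Read, or $\alpha$-divergence, loss. That loss is a monotone function of SRFE, but it never exceeds $1/(\tau(1-\tau))$. It therefore saturates when the horizon or the dimension is large. SRFE is additive and remains informative in this regime.

## 3 The Horizon Law

### 3.1 Reduction to Rate–Distortion

**Definition 3.1 (Rate–distortion loss).** For a probability measure $\nu$ on the set of distributions $V$ on $\mathcal Y$, let
$$
\Lambda_{\tau,m}(P,\nu)=-\log\int e^{-mD_\tau(P\|V)}\,\nu(dV).
$$
Let $\mathcal L(\tau,m)=\inf_{\hat\nu}\sup_\theta\mathbb E_\theta\Lambda_{\tau,m}(P_\theta,\hat\nu_X)$.

By (2), $\Lambda_{\tau,m}$ is the smallest sum of a rate $\mathrm{KL}(\rho\|\nu)$ and a single-letter distortion $m\,\mathbb E_\rho D_\tau(P\|V)$.

Any distribution $Q$ on $\mathcal Y^m$ determines such a measure. Put
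$$
c_m=\frac1{1-(1-1/m)^m}<c_*,\qquad w_t=\frac{c_m}m\Big(1-\frac1m\Big)^{m-t}\quad(1\le t\le m).
$$
Draw $Y\sim Q$ and an independent time $T$ with $\Pr(T=t)=w_t$. Let $\nu_Q$ be the law of the conditional distribution $Q(Y_T\in\cdot\mid Y_1,\dots,Y_{T-1})$. In words, the model generates its own context for a random time and is then frozen.

**Theorem 3.2 (Freezing).** For every $Q$ on $\mathcal Y^m$, every $P$ on $\mathcal Y$ and every $\tau\in(0,1]$,
$$
D_\tau\Big(P^{\otimes m}\,\Big\|\int V^{\otimes m}\nu_Q(dV)\Big)\;\le\;\Lambda_{\tau,m}(P,\nu_Q)\;\le\;c_m\,D_\tau(P^{\otimes m}\|Q).
$$
At $\tau=1$, no map $Q\mapsto\nu_Q$ satisfies the second inequality with a smaller constant, even for $|\mathcal Y|=3$.

The measure $\nu_Q$ depends on neither $P$ nor $\tau$, so the learner can construct it.

**Corollary 3.3 (Arbitrary models).** For every model, all training data and $\tau\in(0,1]$,
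$$
c_*^{-1}\mathcal L(\tau,m)\le\tau\,\mathcal R(\tau,m)\le\mathcal L(\tau,m).
$$
Define the fractional covering number by $N_\tau^*(\varepsilon)^{-1}=\sup_\nu\inf_\theta\nu\{V:D_\tau(P_\theta\|V)\le\varepsilon\}$. If there are no training data, then
$$
\tau\mathcal R(\tau,m)\le\inf_{\varepsilon>0}\{\log N^*_\tau(\varepsilon)+m\varepsilon\}\le3c_*\,\tau\mathcal R(\tau,m)+\log2.
$$

The second statement characterizes minimax Rényi redundancy by entropy, with no assumption on densities or supports.

### 3.2 General Models

For $\lambda>0$, define
$$
\mathcal G(\lambda)=\inf_{\hat\nu}\sup_\theta\mathbb E_\theta\Big[-\log\int e^{-\lambda H^2(P_\theta,V)}\,\hat\nu_X(dV)\Big].
$$

**Theorem 3.4 (Horizon law).** Suppose that for some $\kappa\ge1$,
$$
\mathrm{KL}(P_\theta\|P_{\theta'})\le\kappa H^2(P_\theta,P_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta.\tag{4}
$$
Then, for all training data, all $m$ and all $\tau\in(0,1]$,
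$$
c_*^{-1}\,\mathcal G(\tau m)\le\tau\,\mathcal R(\tau,m)\le8\kappa\,\mathcal G(\tau m).
$$
The lower bound holds without (4). In particular, when $\tau m$ is an integer, $\mathcal R(\tau,m)$ and $\mathcal R(1,\tau m)/\tau$ agree within a factor $13\kappa$.

Condition (4) holds with $\kappa=2+\log M$ when density ratios within the model are at most $M$ (Birgé & Massart, 1998). This covers $C$-class classification with a fixed input law and label smoothing $\alpha$, where $M=C/\alpha$. It also holds for Gaussian mixtures with means in a fixed ball (Jia et al., 2023). The predictors themselves are unrestricted.

### 3.3 Gaussian Targets

For Gaussian targets we can compare the losses directly. Fix $\lambda>0$ and move along the curve $\tau m=\lambda$. For a distribution $Q$ on $\mathbb R^d$, put
$$
\ell_\tau(\theta,Q)=D_\tau\big(\mathcal N(\theta,\tfrac\tau\lambda I)\,\|\,Q\big)\quad(0<\tau\le1),
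\qquad
\ell_0(\theta,Q)=-\log\int e^{-\frac\lambda2|y-\theta|^2}Q(dy).
$$

**Theorem 3.5 (Gaussian horizon law).** Let $Q$ be any distribution on $\mathbb R^d$.

**(i)** For $0\le\tau\le\sigma\le1$ and all $\theta$,
$$
\ell_\sigma\big(\theta,\;Q*\mathcal N(0,\tfrac{\sigma-\tau}\lambda I)\big)\le\ell_\tau(\theta,Q).
$$

**(ii)** There is an explicit distribution $Q^\flat$, depending only on $Q$ and $\lambda$, such that for all $\theta$,
$$
\ell_0(\theta,Q^\flat)\le c_*\,\ell_1(\theta,Q).
$$

Part (i) moves toward forward KL by adding noise and is a form of Borell's inequality. Part (ii) is a converse. The distribution $Q^\flat$ is obtained by stopping a diffusion sampler for $Q$ at a random time and returning its drift.

Let $\mathcal M(s)$ be the minimax mean squared error over $\Theta$ from one observation of $\mathcal N(\theta,I/s)$.

**Corollary 3.6 (Risk along the path).** In the Gaussian model, the following hold for every $\Theta\subseteq\mathbb R^d$, all training data, $m>0$ and $\tau\in(0,1]$.

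**(a)** The minimax risks satisfy
$$
\frac1\tau\mathcal R(1,\tau m)\le\mathcal R(\tau,m)\le\frac e{e-1}\cdot\frac1\tau\mathcal R(1,\tau m),
$$
and so do the Bayes risks under any prior.

**(b)** The function $\tau\mapsto\mathcal R(\tau,m)$ is nonincreasing on $[0,1]$.

**(c)** If $X\sim\mathcal N(\theta,I/n)$, then
$$
\frac m2\mathcal M(n+\tau m)\le\mathcal R(\tau,m)\le\frac m2\mathcal M(n)=\mathcal R(0,m).
$$
If $\Theta$ is also star-shaped, then $\mathcal R(\tau,m)\ge\frac n{n+\tau m}\mathcal R(0,m)$.

**Interpretation** For a convex set or a cone, (c) shows that no predictor improves on the minimax plug-in by more than a factor $1+\tau m/n$. Committing to one parameter is therefore optimal to first order whenever $\tau\ll n/m$.

Part (a) also extends the I-MMSE formula. Take $X\sim\mathcal N(\theta,I/n)$ and a prior with finite variance, and let $\mathrm{mmse}(s)$ be its Bayes squared error at precision $s$. The forward-KL Bayes risk is $\frac12\int_n^{n+m}\mathrm{mmse}(s)\,ds$ (Guo et al., 2005; Brown et al., 2008). Hence the SRFE Bayes risk lies between $1$ and $1.582$ times
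$$
\frac1{2\tau}\int_n^{n+\tau m}\mathrm{mmse}(s)\,ds.
$$

### 3.4 Minimum Description Length (MDL)

Let $X\sim\mathcal N(\theta,I/n)$, let $\tau\in(0,1]$, and put $N=n+\tau m$. Fix a prior $\pi$ on $\mathbb R^d$, with posterior $\pi_X$.

Let $W_t=tX+\beta_t$, where $\beta$ is an independent Brownian bridge on $[0,n]$. Thus $W_t/t$ is a copy of the data degraded to precision $t$. Let $\bar\theta$ be the average over $t\in[0,n]$ of the posterior mean given $W_t$. Define
$$
\hat Q_\pi=\frac nN\,\mathcal N(\bar\theta,I/m)+\frac{\tau m}N\int\mathcal N(y,I/m)\,\pi_X(dy).\tag{5}
$$

**Theorem 3.7 (Oracle inequality).**

**(i)** For every $\theta\in\mathbb R^d$,
$$
R_{\tau,m}(\theta,\hat Q_\pi)\le\inf_\rho\Big\{\frac m2\int|y-\theta|^2\rho(dy)+\frac m{n+\tau m}\,\mathrm{KL}(\rho\|\pi)\Big\}.
$$

**(ii)** Let $E_j$ be countably many linear subspaces, with dimensions $k_j$ and code lengths $L_j$ satisfying $\sum_je^{-L_j}\le1$. For each $\epsilon\in(0,1)$ there is a predictor $\hat Q$ such that, for all $\theta$ and $j$,
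$$
R_{\tau,m}(\theta,\hat Q)\le\frac m2\operatorname{dist}(\theta,E_j)^2+\frac m{N-\epsilon n}\Big(L_j+\frac{k_j}2\log\frac{eN}{\epsilon n}\Big).
$$

**MDL interpretation** For a discrete prior $\pi(y)=e^{-L(y)}$, part (i) bounds the risk by
$$
\inf_y\Big\{\frac m2|y-\theta|^2+\frac m{n+\tau m}L(y)\Big\}.
$$
The order sets the price of one nat of description length. The predictor that achieves this price is mode-seeking with probability $n/N$ and mass-covering with probability $\tau m/N$. The finite family in the lower bound of Theorem 4.1 shows that the price cannot be reduced.

## 4 Examples

**Sparse means** For $p\in[0,2)$ and an integer $1\le k<d$, consider the $\ell_p$ ball
$$
\Theta_{p,k}=\Big\{\theta:\sum_{i=1}^d|\theta_i|^p\le k\Big(\frac{2\log(d/k)}N\Big)^{p/2}\Big\}.
$$
For $p=0$ this is the set of vectors with at most $k$ nonzero entries.

**Theorem 4.1 (Exact sparse risk).** Let $X\sim\mathcal N(\theta,I/n)$ and $\Theta=\Theta_{p,k}$. Let $d/k\to\infty$, and let $n$, $m$ and $\tau\in(0,1]$ vary subject to $\log(1+\tau m/n)=o(\log(d/k))$. Then
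$$
\mathcal R(\tau,m)=(1+o(1))\,\frac m{n+\tau m}\,k\log\frac dk.
$$
One predictor, which uses neither $k$ nor $p$, attains this value whenever also $\log\log d=o(\log(d/k))$.

At $\tau=1$, $p=0$ and fixed $m/n$, this recovers the minimax risk found by Mukherjee & Johnstone (2015). It also shows that the lower bounds in Corollary 3.6(a) and (c) are asymptotically attained at every order.

**Unrestricted means** The next formula is a predictive form of the Augustin capacity of the Gaussian channel (Nakiboğlu, 2019). We use it to test the upper constant.

**Proposition 4.2.** Let $X\sim\mathcal N(\theta,I/n)$, $\Theta=\mathbb R^d$ and $\tau\in(0,1)$. Put $z=\tau m/n$ and $u=\frac12\big(z-1+\sqrt{(z-1)^2+4\tau z}\big)$. Then
$$
\mathcal R(\tau,m)=\frac d{2\tau}\Big[\frac z{1+u}+\frac{\log(1+u)-\tau\log(1+u/\tau)}{1-\tau}\Big].
$$

If $\tau\to0$ with $z$ fixed, then $u\to(z-1)_+$ and
$$
\frac{\mathcal R(\tau,m)}{\mathcal R(0,m)}\longrightarrow
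\begin{cases}1,&z\le1,\\ (1+\log z)/z,&z>1.\end{cases}
$$
In this limit the plug-in stops being minimax exactly at $\tau=n/m$.

Also $\mathcal R(1,\tau m)=\frac d2\log(1+z)$ (George et al., 2006). At $z=2$, the ratio in Corollary 3.6(a) therefore tends to $(1+\log2)/\log3>1.541$.

**Nonparametric classes** Let $N_H(\varepsilon)$ be the Hellinger covering number of the model, with centers in the model.

**Corollary 4.3.** Suppose that (4) holds, that $X$ consists of $n\ge1$ independent samples from $P_\theta$, and that $\log N_H(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$ for some $\gamma>0$. Then, uniformly in $n$, $m$ and $\tau\in(0,1]$,
$$
\mathcal R(\tau,m)\asymp m\,(n+\tau m)^{-2/(2+\gamma)}.
$$

## 5 Discussion

Up to constants, the order affects the optimal risk per sample only through the product $\tau m$. In the Gaussian examples with $\tau m\ll n$, the risk agrees to first order with that of reverse KL, as the common Fisher–Rao metric suggests. Mass covering begins to pay when $\tau m$ is comparable to $n$. The threshold is thus set by the ratio of training data to generated data.

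We treat SRFE as the criterion by which a predictor is judged. Our results do not identify which training order gives the best classification accuracy, and we make no claim about computational cost. Future samples are independent under the target. Two natural problems remain: to extend freezing to dependent sequences, and to find the best upper constant in Corollary 3.6(a), which lies between $1.541$ and $1.582$.

## Appendix A: Notation

| Symbol | Definition |
|---|---|
| $n,\ m$ | Numbers of training and future samples |
| $\lambda=\tau m,\ N=n+\lambda$ | Effective horizon and effective sample size |
| $\mathcal R(\tau,m)$ | Minimax SRFE risk |
| $\Lambda_{\tau,m},\ \mathcal L$ | Rate–distortion loss and its minimax risk |
| $\mathcal G(\lambda)$ | Minimax rate–distortion risk with Hellinger distortion |
| $\ell_\tau$ | Gaussian Rényi loss along $\tau m=\lambda$ |
| $\mathcal M(s)$ | Minimax squared error at precision $s$ |
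| $c_m,\ c_*$ | $1/(1-(1-1/m)^m)$ and $e/(e-1)$ |

## Appendix B: Related Work

**Predictive densities** The forward-KL theory for normal means was developed by Komaki (2001), George et al. (2006), Brown et al. (2008) and Mukherjee & Johnstone (2015). Under $\alpha$-divergence loss, Maruyama & Strawderman (2010), Maruyama & Ohnishi (2016) and L'Moudden & Marchand (2018) study when one predictor dominates another. Margossian et al. (2024) compare orders when a known Gaussian is approximated by a factorized one. We instead compare the optimal risks at different orders over arbitrary parameter sets.

**Information and entropy** Haussler & Opper (1997) and Yang & Barron (1999) bound forward-KL risk by metric entropy. Their upper and lower bounds match under regularity conditions. The closest precedent for Theorem 3.2 is Jeon & Van Roy (2022), who bound Bayesian cumulative log loss above and below by a rate–distortion function, within a factor of two. Theorem 3.2 holds for each target separately, covers all orders in $(0,1]$, and has the sharp constant. Yagli et al. (2018) study minimax Rényi redundancy on finite alphabets at orders above one. The Bayes risk under $D_\tau$ is a conditional Augustin information (Nakiboğlu, 2019).

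**Ideas used in the proofs** Conditioning on a prefix is standard in information-theoretic de Finetti theorems (Berta et al., 2024). The weights $w_t$ are those of randomized ski rental (Karlin et al., 1994). The drift in Lemma C.1 is due to Föllmer (1985), and the identity in its proof appears for Bayes predictors in George et al. (2006). Theorem 3.7 has the form of a resolvability bound (Barron & Cover, 1991). Its proof uses Cesàro averaging (Barron, 1987) and Gaussian sample splitting (Nemirovski, 2000). The sparse estimation lower bound is classical (Donoho & Johnstone, 1994), and Corollary 4.3 follows the method of Yang & Barron (1999).

## Appendix C: Proofs

### C.1 Proof of Theorem 3.2

The first inequality follows from (3) and additivity. It holds for every $\nu$.

**Step 1: Chain rule.** Assume $D_\tau(P^{\otimes m}\|Q)<\infty$. Take any $R$ on $\mathcal Y^m$ for which the objective $J(R)$ in (1) is finite. Write $Q_t$ and $R_t$ for the conditional laws of $Y_t$ given $Y_{<t}$. Put
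$$
a_t=\mathbb E_R\,\mathrm{KL}(R_t\|Q_t),\qquad
g_t=a_t+\frac\tau{1-\tau}\mathbb E_R\,\mathrm{KL}(R_t\|P),
$$
with $g_t=a_t$ when $\tau=1$. The chain rule gives $J(R)=\sum_{t=1}^m g_t$.

**Step 2: One freezing time.** Let $\nu_t$ and $\rho_t$ be the laws of the random measure $Q_t$ under $Q$ and $R$, respectively. Since $Q_t$ is a function of $Y_{<t}$, data processing gives
$$
\mathrm{KL}(\rho_t\|\nu_t)\le\sum_{j<t}a_j\le\sum_{j<t}g_j.
$$
Using $R_t$ as the test measure in (1) gives $\mathbb E_RD_\tau(P\|Q_t)\le g_t$. By (2),
$$
\Lambda_{\tau,m}(P,\nu_t)\le\sum_{j<t}g_j+m\,g_t.
$$

**Step 3: Averaging.** The weights $w_t$ sum to one, and for every $j$,
$$
mw_j+\sum_{t>j}w_t=c_m\Big[\big(1-\tfrac1m\big)^{m-j}+1-\big(1-\tfrac1m\big)^{m-j}\Big]=c_m.
$$
We have $\nu_Q=\sum_tw_t\nu_t$, and $\Lambda_{\tau,m}$ is convex in $\nu$. Therefore $\Lambda_{\tau,m}(P,\nu_Q)\le c_mJ(R)$. Taking the infimum over $R$ proves the second inequality.

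**Step 4: Sharpness.** Let $\mathcal Y=\{0,1,*\}$ and $P_i=\frac1m\delta_i+(1-\frac1m)\delta_*$ for $i=0,1$. Let $Q=\frac12(P_0^{\otimes m}+P_1^{\otimes m})$. Under $P_i^{\otimes m}$, the ratio $dP_i^{\otimes m}/dQ$ equals $2$ unless every symbol is $*$, in which case it equals $1$. Hence
$$
\mathrm{KL}(P_i^{\otimes m}\|Q)=c_m^{-1}\log2.
$$
For any $V=(v_0,v_1,v_*)$, direct computation gives
$$
\sum_{i=0}^1e^{-m\mathrm{KL}(P_i\|V)}=e^{-m\mathrm{KL}(\mathrm{Ber}(1/m)\,\|\,\mathrm{Ber}(v_0+v_1))}\le1.
$$
Integrating against any $\nu$ shows that $\max_i\Lambda_{1,m}(P_i,\nu)\ge\log2$. ∎

### C.2 Proof of Corollary 3.3

Apply Theorem 3.2 to $\hat Q_X$ to get $\mathcal L\le c_*\tau\mathcal R$. Apply (3) to $\int V^{\otimes m}\hat\nu_X(dV)$ to get $\tau\mathcal R\le\mathcal L$.

Now suppose there are no data. Restricting the integral in $\Lambda_{\tau,m}$ to $\{V:D_\tau(P_\theta\|V)\le\varepsilon\}$ gives $\mathcal L\le\log N_\tau^*(\varepsilon)+m\varepsilon$.

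Conversely, take $L>\mathcal L$ and choose $\nu$ with $\Lambda_{\tau,m}(P_\theta,\nu)\le L$ for all $\theta$. The mass $z_\theta=\nu\{V:mD_\tau(P_\theta\|V)\le2L\}$ satisfies
$$
e^{-L}\le z_\theta+(1-z_\theta)e^{-2L},
$$
so $z_\theta\ge1/(1+e^L)$. With $\varepsilon=2L/m$, this gives $\log N^*_\tau(\varepsilon)+m\varepsilon\le3L+\log2$. Let $L\downarrow\mathcal L$. ∎

### C.3 Proof of Theorem 3.4

Put $\lambda=\tau m$.

**Lower bound.** If $\tau\ge\frac12$, then $D_\tau\ge D_{1/2}$. If $\tau\le\frac12$, then (1) gives $D_\tau\ge\frac\tau{1-\tau}D_{1/2}$. Also $D_{1/2}=-2\log(1-H^2/2)\ge H^2$. Thus $D_\tau\ge\tau H^2$ in both cases, so $\mathcal L(\tau,m)\ge\mathcal G(\lambda)$. Corollary 3.3 completes the lower bound.

**Upper bound.** Taking $R=P_\theta$ or $R=P_{\theta'}$ in (1) and using (4),
$$
D_\tau(P_\theta\|P_{\theta'})\le\min\Big\{1,\frac\tau{1-\tau}\Big\}\kappa H^2(P_\theta,P_{\theta'})\le2\tau\kappa H^2(P_\theta,P_{\theta'}).
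$$

By (4) the model is dominated, so it has a countable Hellinger-dense subset. Fix $\eta\in(0,1)$. Let $\Pi V$ be the first member of this subset whose distance from $V$ is within $\eta$ of the infimum. Then $\Pi$ is measurable, and $H(P_\theta,\Pi V)\le2H(P_\theta,V)+\eta$ for every $\theta$. Since $H\le\sqrt2$,
$$
mD_\tau(P_\theta\|\Pi V)\le8\kappa\lambda H^2(P_\theta,V)+14\kappa\lambda\eta.
$$
Jensen's inequality for the power $8\kappa\ge1$ now gives
$$
\Lambda_{\tau,m}(P_\theta,\Pi_\#\nu)\le-8\kappa\log\int e^{-\lambda H^2(P_\theta,V)}\nu(dV)+14\kappa\lambda\eta.
$$
Take minimax risks and let $\eta\downarrow0$ to obtain $\tau\mathcal R\le\mathcal L\le8\kappa\,\mathcal G(\lambda)$.

The last assertion follows by applying both bounds at $(\tau,m)$ and at $(1,\tau m)$, since $8c_*<13$. ∎

### C.4 Proof of Theorem 3.5

We first extract a family of estimators from an arbitrary distribution $Q$ on $\mathbb R^d$. Fix $T>0$, and let $\phi_s$ be the density of $\mathcal N(0,sI)$. For $0<t<T$, put $v_t=t(1-t/T)$ and
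$$
q_t(w)=\int\phi_{v_t}(w-ty)\,Q(dy),\qquad b(t,w)=\nabla_w\log\frac{q_t(w)}{\phi_t(w)}.
$$
Let $W_t=t\theta+B_t$, where $B$ is a standard Brownian motion, and define
$$
K(t)=\mathrm{KL}\big(\mathcal N(t\theta,tI)\,\|\,q_t\big),\qquad g(t)=\tfrac12\mathbb E|b(t,W_t)-\theta|^2.
$$

**Lemma C.1.** Suppose $K:=\mathrm{KL}(\mathcal N(\theta,I/T)\|Q)<\infty$. Then for $0<t<T$,
$$
K(t)+\int_t^Tg\le K,\qquad\int_0^Tg\le K.\tag{6}
$$
Moreover, $\bar b=\frac1T\int_0^Tb(t,W_t)\,dt$ satisfies
$$
\frac T2\,\mathbb E|\bar b-\theta|^2\le K.\tag{7}
$$
We set $\bar b=0$ when the integral does not converge absolutely.

*Proof.* The kernel $y\mapsto\mathcal N(ty,v_tI)$ sends $\mathcal N(\theta,I/T)$ to $\mathcal N(t\theta,tI)$ and sends $Q$ to $q_t$. Hence $K(t)\le K$.

The function
$$
h(t,w)=\frac{q_t(w)}{\phi_t(w)}=\int\frac{\phi_{T-t}(Ty-w)}{\phi_T(Ty)}\,Q(dy)
$$
is smooth and positive on $(0,T)\times\mathbb R^d$, and it satisfies $\partial_th+\frac12\Delta h=0$. Put $Z_t=q_t(W_t)/\phi_t(W_t-t\theta)$, so that $K(t)=-\mathbb E\log Z_t$. Itô's formula gives
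$$
d\log Z_t=(b-\theta)\cdot dB_t-\tfrac12|b-\theta|^2\,dt.
$$

To take expectations we bound $b$. Jensen's inequality under the conditional law of $y$ given $w$ yields
$$
|\nabla\log q_t(w)|^2\le\frac2{v_t}\log\frac{(2\pi v_t)^{-d/2}}{q_t(w)}.
$$
Restricting $Q$ to a ball of positive mass gives $q_t(w)\ge c\,e^{-C|w|^2}$, uniformly for $t$ in compact subsets of $(0,T)$. So $b$ has at most linear growth in $w$ there, and the stochastic integral has mean zero. Consequently
$$
K(t')-K(t)=\int_t^{t'}g\qquad(0<t<t'<T).
$$
Letting $t'\uparrow T$ gives the first bound in (6). Using $K(t)\ge0$ and letting $t\downarrow0$ gives the second. Jensen's inequality then gives (7). ∎

**Proof of (i).** For $\tau=0<\sigma$, use (3) together with
$$
D_\sigma\big(\mathcal N(\theta,\tfrac\sigma\lambda I)\,\|\,\mathcal N(y,\tfrac\sigma\lambda I)\big)=\tfrac\lambda2|y-\theta|^2.
$$

For $0<\tau<\sigma$, we use Borell's (1982) reverse hypercontractive inequality. Let $U,U'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $q\le p<1$ and $\varrho^2\le(1-p)/(1-q)$, then
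$$
\big\|\mathbb E[f(U)\mid U']\big\|_q\ge\|f(U)\|_p\qquad\text{for all }f\ge0.
$$

Let $Y\sim P=\mathcal N(\theta,\frac\tau\lambda I)$. Obtain $Y'$ by adding independent $\mathcal N(0,\frac{\sigma-\tau}\lambda I)$ noise to $Y$. After standardization, $\varrho^2=\tau/\sigma$. With $f=dQ/dP$, the density of $Q*\mathcal N(0,\frac{\sigma-\tau}\lambda I)$ with respect to the law of $Y'$ is at least $\mathbb E[f(Y)\mid Y']$. Apply Borell's inequality with $p=1-\tau$ and $q=1-\sigma$, and take negative logarithms.

**Proof of (ii).** Use the construction above with $T=\lambda$, so that $K=\ell_1(\theta,Q)$. We may assume $K<\infty$. Let $\nu_t$ be the image of $q_t$ under $b(t,\cdot)$, and define
$$
Q^\flat=\int_0^\lambda\nu_t\,F'(t)\,dt,\qquad F(t)=\frac{e^{t/\lambda}-1}{e-1}.
$$
This is a probability measure that does not depend on $\theta$.

Apply (2) in the variable $w$, with test measure $\mathcal N(t\theta,tI)$. Together with (6), this gives
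$$
\ell_0(\theta,\nu_t)\le K(t)+\lambda g(t)\le K-\int_t^\lambda g+\lambda g(t).
$$
By convexity and Fubini's theorem,
$$
\ell_0(\theta,Q^\flat)\le K+\int_0^\lambda\big(\lambda F'(t)-F(t)\big)g(t)\,dt
=K+\frac1{e-1}\int_0^\lambda g\le c_*K.\qquad∎
$$

### C.5 Proof of Corollary 3.6

Put $\lambda=\tau m$, so that $\tau R_{\tau,m}(\theta,\hat Q)=\mathbb E_\theta\,\ell_\tau(\theta,\hat Q_X)$.

**(a)** Theorem 3.5(i) converts a predictor for $(\tau,m)$ into one for $(1,\lambda)$ with $\ell_1\le\ell_\tau$. In the other direction, parts (ii) and (i) give
$$
\ell_\tau\big(\theta,Q^\flat*\mathcal N(0,I/m)\big)\le c_*\ell_1(\theta,Q).
$$
Both conversions are measurable in $Q$, and both bounds hold for every $\theta$ and every value of $X$. They therefore pass to minimax and Bayes risks.

**(b)** We first show that $\mathcal R(\sigma,m)/m$ is nonincreasing in $m$ for each $\sigma\in(0,1]$.

Given $Q$ on $\mathcal Y^j$, form $Q^{(t)}$ by appending a coordinate drawn from $Q_t(\cdot\mid Y_{<t})$. Extend a test measure $R$ in the same way, using $R_t$. In the notation of Appendix C.1, at order $\sigma$, the Gibbs objective becomes $J(R)+g_t$. Averaging over $t$ and minimizing over $R$ gives
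$$
D_\sigma\Big(P^{\otimes(j+1)}\,\Big\|\,\frac1j\sum_{t=1}^jQ^{(t)}\Big)\le\frac{j+1}j\,D_\sigma(P^{\otimes j}\|Q).
$$
This proves the claim for integer horizons.

Two Gaussian horizons with rational ratio are integer multiples of some $\delta>0$, so the same argument applies with $P=\mathcal N(\theta,I/\delta)$. General horizons follow by approximation, because $\mathcal R(\sigma,\cdot)$ is nondecreasing by data processing.

For $0<\tau\le\sigma$, Theorem 3.5(i) and the claim give
$$
\tau\mathcal R(\tau,m)\ge\sigma\mathcal R(\sigma,\tau m/\sigma)\ge\tau\mathcal R(\sigma,m).
$$
At $\tau=0$, every $Q$ with finite loss satisfies $\mathrm{KL}(Q\|\mathcal N(\theta,I/m))\ge\frac m2|\mathbb E_QY-\theta|^2$. Hence plug-ins suffice at $\tau=0$. Their loss is the same at every order, so $\mathcal R(\sigma,m)\le\mathcal R(0,m)$.

**(c)** The last argument also gives $\mathcal R(0,m)=\frac m2\mathcal M(n)$.

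For the lower bound, convert $\hat Q$ into a predictor for $(1,\lambda)$ as in (a). Apply (7) conditionally on $X$, with $T=\lambda$ and $W$ independent of $X$. This gives an estimator $\bar b(X,W)$ with
$$
\frac\lambda2\mathbb E_\theta|\bar b-\theta|^2\le\tau R_{\tau,m}(\theta,\hat Q).
$$
The statistic $(nX+W_\lambda)/(n+\lambda)\sim\mathcal N(\theta,I/(n+\lambda))$ is sufficient for $(X,W)$. The maximal squared error of $\bar b$ is therefore at least $\mathcal M(n+\lambda)$.

Finally, translate a star-shaped $\Theta$ so that its center is $0$. For $s=\sqrt{N/n}\ge1$ we have $s\Theta\supseteq\Theta$. Rescaling gives $\mathcal M_\Theta(N)=\frac nN\mathcal M_{s\Theta}(n)\ge\frac nN\mathcal M_\Theta(n)$. ∎

### C.6 Proof of Theorem 3.7

**(i)** Put $\lambda=\tau m$, let $M=\pi*\mathcal N(0,I/n)$, and let $K=\mathrm{KL}(\mathcal N(\theta,I/n)\|M)$. The density of $M$ is at least $c\,e^{-C|x|^2}$, so $K<\infty$. We show that $K$ enters the bounds for the two components of (5) with opposite signs.

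*Plug-in component.* Apply Lemma C.1 with $Q=M$ and $T=n$. Here $h(t,w)=\int e^{y\cdot w-t|y|^2/2}\pi(dy)$, so $b(t,w)$ is the posterior mean and $\bar b=\bar\theta$. By (7),
$$
\mathbb E\,\ell_0(\theta,\delta_{\bar\theta})=\frac\lambda2\mathbb E|\bar\theta-\theta|^2\le\frac\lambda nK.
$$

*Posterior component.* Take $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$ and $A=\int|y-\theta|^2\rho(dy)<\infty$. By Bayes' formula,
$$
\mathbb E\,\mathrm{KL}(\rho\|\pi_X)=\mathrm{KL}(\rho\|\pi)+\int\mathbb E\log\frac{M(X)}{\phi_{1/n}(X-y)}\,\rho(dy)
=\mathrm{KL}(\rho\|\pi)+\frac n2A-K.
$$
Hence (2) gives
$$
\mathbb E\,\ell_0(\theta,\pi_X)\le\mathrm{KL}(\rho\|\pi)+\frac N2A-K.
$$

*Mixture.* Let $\hat\nu=\frac nN\delta_{\bar\theta}+\frac\lambda N\pi_X$. By convexity we may add the two bounds with these weights, and the terms in $K$ cancel:
$$
\mathbb E\,\ell_0(\theta,\hat\nu)\le\frac\lambda N\mathrm{KL}(\rho\|\pi)+\frac\lambda2A.
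$$
Since $\hat Q_\pi=\hat\nu*\mathcal N(0,I/m)$, Theorem 3.5(i) gives $\ell_\tau(\theta,\hat Q_\pi)\le\ell_0(\theta,\hat\nu)$. Divide by $\tau$.

**(ii)** With an independent $Z\sim\mathcal N(0,I)$, put
$$
X_0=X+\sqrt{\frac{1-\epsilon}{\epsilon n}}\,Z,\qquad X_1=X-\sqrt{\frac\epsilon{(1-\epsilon)n}}\,Z.
$$
These are independent Gaussian observations of $\theta$ with precisions $\epsilon n$ and $(1-\epsilon)n$. Let $\Pi_j$ be the orthogonal projection onto $E_j$. Conditionally on $X_0$, apply (i) to $X_1$ with
$$
\pi\propto\sum_je^{-L_j}\mathcal N\Big(\Pi_jX_0,\frac{\Pi_j}{\epsilon n}\Big),\qquad
\rho=\mathcal N\Big(\Pi_j\theta,\frac{\Pi_j}N\Big).
$$
Then $A=\operatorname{dist}(\theta,E_j)^2+k_j/N$. The formula for the KL divergence between Gaussians gives
$$
\mathbb E\,\mathrm{KL}(\rho\|\pi)\le L_j+\frac{k_j}2\Big(\log\frac N{\epsilon n}+\frac{\epsilon n}N\Big).
$$
The coefficient of this term in (i) is $m/(N-\epsilon n)$. The identity $\frac1N+\frac{\epsilon n}{N(N-\epsilon n)}=\frac1{N-\epsilon n}$ gives the stated bound. ∎

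### C.7 Proof of Theorem 4.1

Put $t^2=2\log(d/k)$.

**Upper bound.** Apply Theorem 3.7(ii) to all coordinate subspaces $E_S$. For $|S|=j$, use the code length
$$
L_S=\log\binom dj+\log\big((j+1)(j+2)\big),
$$
which satisfies $\sum_Se^{-L_S}\le1$. For $\theta\in\Theta_{p,k}$, choose $S=\{i:N\theta_i^2>t^2\}$. Then
$$
N\operatorname{dist}(\theta,E_S)^2+jt^2=\sum_i\min\{N\theta_i^2,t^2\}\le t^{2-p}\sum_i|\sqrt N\theta_i|^p\le kt^2.
$$
In particular $j\le k$. Since $\binom dj(k/d)^j\le k^j/j!\le e^k$, we have $L_S\le jt^2/2+4k$. Using $N-\epsilon n\ge(1-\epsilon)N$,
$$
R_{\tau,m}(\theta,\hat Q)\le\frac{mk}{(1-\epsilon)N}\Big[\log\frac dk+5+\frac12\log\frac N{\epsilon n}\Big].
$$
The choice $\epsilon=1/\log(d/k)$ proves the upper bound. The choice $\epsilon=1/\log d$ proves the adaptive statement.

**Lower bound.** By Corollary 3.6(c), it suffices to show that $\mathcal M(N)\ge(1-o(1))kt^2/N$. Rescale so that $N=1$.

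Take $k$ disjoint blocks of $B=\lfloor d/k\rfloor$ coordinates, and fix $\delta\in(0,1)$. In each block, independently place one entry $\mu=(1-\delta)\sqrt{2\log B}$ at a uniform position. Set all other entries to zero. This prior is supported on $\Theta_{p,k}$.

Consider one block, with true position $i$ and noise variables $Z_j$. The posterior probability $p_i$ of the true position satisfies
$$
p_i\le\exp\Big(\mu\big(\mu+Z_i-\max_{j\ne i}Z_j\big)\Big).
$$
Since $\max_{j\ne i}Z_j/\sqrt{2\log B}\to1$ in probability, we have $p_i\to0$ in probability. The Bayes squared error of the block is therefore at least $\mu^2\,\mathbb E(1-p_i)^2=(1-o(1))\mu^2$. Sum over the blocks and let $\delta\downarrow0$. ∎

### C.8 Proof of Proposition 4.2

The number $u$ solves $u(1+u)=z(\tau+u)$. Put $c=1+u/\tau$. Gaussian integration gives
$$
D_\tau\big(\mathcal N(\theta,I/m)\,\|\,\mathcal N(y,cI/m)\big)=\frac{\tau m|y-\theta|^2}{2(1+u)}+\frac d2\cdot\frac{\log(1+u)-\tau\log c}{1-\tau}.
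$$
Taking $y=X$ proves the upper bound.

For the lower bound, use the prior $\mathcal N(0,I/s)$. The posterior is $\mathcal N(y,vI)$ with $v=1/(n+s)$. Define $u$ and $c$ using $z=\tau mv$, and let $Q=\mathcal N(y,cI/m)$. The escort distribution $R_\theta\propto p_\theta^\tau q^{1-\tau}$ is
$$
R_\theta=\mathcal N\Big(y+\frac{\tau+u}{1+u}(\theta-y),\ \frac c{m(1+u)}I\Big).
$$
Its posterior average is Gaussian, with mean $y$ and coordinate variance
$$
\frac cm\Big[\frac{z(\tau+u)}{(1+u)^2}+\frac1{1+u}\Big]=\frac cm.
$$
So the posterior average of $R_\theta$ is $Q$.

For any $Q'$, put $f=dQ'/dQ$. By Jensen's inequality, the posterior expected excess of its $D_\tau$ loss over that of $Q$ is
$$
-\frac1{1-\tau}\,\mathbb E\log\int f^{1-\tau}dR_\theta\;\ge\;-\frac1{1-\tau}\log\int f^{1-\tau}dQ\;\ge\;0.
$$
Thus $Q$ is the Bayes rule, and the Bayes risk is the stated formula with $z=\tau mv$. Let $s\downarrow0$. ∎

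### C.9 Proof of Corollary 4.3

By Theorem 3.4, it suffices to show that $\mathcal G(\lambda)\asymp\lambda(n+\lambda)^{-2/(2+\gamma)}$. We use two bounds of Yang & Barron (1999), valid under (4) for every $\varepsilon>0$:

- Every prior satisfies $I(\theta;X)\le\log N_H(\varepsilon)+n\kappa\varepsilon^2$.
- Some estimator satisfies $\sup_\theta\mathbb E_\theta\mathrm{KL}(P_\theta\|\hat P)\le n^{-1}\log N_H(\varepsilon)+\kappa\varepsilon^2$.

After optimizing $\varepsilon$, these are $O(n^{\gamma/(2+\gamma)})$ and $O(n^{-2/(2+\gamma)})$, respectively.

**Upper bound.** If $\lambda\le n$, take $\hat\nu=\delta_{\hat P}$ and use $H^2\le\mathrm{KL}$. If $\lambda>n$, take the uniform measure on an $\varepsilon$-net with $\varepsilon\asymp\lambda^{-1/(2+\gamma)}$. Its loss is at most $\log N_H(\varepsilon)+\lambda\varepsilon^2=O(\lambda^{\gamma/(2+\gamma)})$.

**Lower bound.** Let $\varepsilon=a(n+\lambda)^{-1/(2+\gamma)}$. Take $\theta$ uniform on a maximal set $\mathcal T$ whose pairwise Hellinger distances exceed $2\varepsilon$. For a sufficiently small constant $a$,
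$$
\log|\mathcal T|\ge\max\big\{4I(\theta;X)+4\log2,\ 2\lambda\varepsilon^2\big\}.
$$

Let $z_\theta$ be the $\hat\nu_X$-mass of the $\varepsilon$-ball around $P_\theta$, and put $\zeta=|\mathcal T|^{-1/2}\le\frac14$. The balls are disjoint. If $\theta$ and $X$ were independent, Markov's inequality would give $\Pr(z_\theta\ge\zeta)\le\zeta$. Under the true joint law, Fano's inequality therefore gives
$$
\Pr(z_\theta\ge\zeta)\le\frac{I(\theta;X)+\log2}{\log(1/\zeta)}\le\frac12.
$$

On the complementary event, the loss is at least $\psi(\lambda\varepsilon^2)$, where $\psi(x)=-\log(\zeta+(1-\zeta)e^{-x})$. The function $\psi$ is concave and $\psi(0)=0$. At $x_0=\log(1/\zeta)\ge\lambda\varepsilon^2$, we have $\psi(x_0)\ge x_0-\log2\ge x_0/2$. Hence $\psi(\lambda\varepsilon^2)\ge\lambda\varepsilon^2/2$, and so $\mathcal G(\lambda)\ge\lambda\varepsilon^2/4$. ∎
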